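# Almost Sure Convergence of Stochastic Approximation with Countably Many Coordinates: The Critical Moment of an Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contractive Stochastic Approximation with countably many coordinates, step sizes $\alpha(n+K)^{-\xi}$, and martingale noise with a bounded $p$-th moment in each coordinate. In finite dimensions, $\xi\in(1/p,1]$ guarantees almost sure convergence. In infinite dimensions each instance also has a critical moment, which we identify in two settings.

For additive noise with arbitrary dependence across coordinates, it is the exponent at which the occupancy measures of the kernels dominating the operator become coverable in $L^{p/(p-1)}$. Uniform coverability also handles multiplicative noise in the synchronous recursion.

For Q-learning with independent samples, we treat every countable Markov decision process with finitely many actions and nonzero transition probabilities bounded below. Its critical moment $p_{\rm ind}$ is given by a formula in its optimal Green function. Synchronous Q-learning converges almost surely if $p>\max\{p_{\rm ind},1/\xi\}$. Below this value, there are i.i.d. rewards with a finite $p$-th moment for which a fixed entry of the table is almost surely unbounded. The boundary cases are left open.

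## 1 Introduction

Reinforcement Learning algorithms such as Q-learning solve a fixed point equation $T(x)=x$ with one unknown for each element of a set $I$ of state–action pairs. In queueing control, or in planning over histories, $I$ is countably infinite. The underlying Stochastic Approximation (SA) recursion is

$$x_{n+1}(i)=(1-\alpha_{n,i})x_n(i)+\alpha_{n,i}\big(T(x_n)(i)+\varepsilon_{n+1}(i)\big),\qquad i\in I, \tag{1}$$

with $x_0$ bounded and deterministic. Throughout, $\alpha_n=\alpha(n+K)^{-\xi}\le1$ with $\alpha,K>0$ and $\xi\in(0,1]$. The recursion is *synchronous* if $\alpha_{n,i}=\alpha_n$.

More generally, a *schedule* updates an $\mathcal F_n$-measurable set of coordinates at time $n$, and updates every coordinate infinitely often. Then $\alpha_{n,i}=\alpha_k$ if $i$ is updated at time $n$ after $k$ earlier updates, and $\alpha_{n,i}=0$ otherwise.

For finite $I$, the trade-off between noise and step size is understood. Nguyen, Nguyen, Nguyen and Maguluri [11] conjectured that $\xi>1/p$ suffices under a $p$-th moment, and proved this for $p\le2$. Their follow-up [12] covers all $p>1$ in $\mathbb R^d$. The operator plays no role in this threshold.

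Both works bound a moment of the *norm* of the noise. On an infinite state space this already excludes Gaussian rewards, since infinitely many i.i.d. unbounded variables have infinite supremum. We therefore make our assumptions coordinatewise.

For each $i$, let $\mathcal P_i$ be a nonempty set of probability measures on $I$, and put
$$Mf(i)=\sup_{\mu\in\mathcal P_i}\mu(f).$$
We assume that there are a stochastic matrix $N$ and a constant $A$ with $\mu\le A\,N(i,\cdot)$ for all $\mu\in\mathcal P_i$. Operations and inequalities on vectors are coordinatewise.

**Assumption 1 (Contraction).** *The map $T$ is defined on vectors with $N|x|<\infty$, has a bounded fixed point $x^\star$, and satisfies $|T(x)-T(y)|\le\rho M|x-y|$ for some $\rho\in(0,1)$.*

**Assumption 2 (Martingale noise with $p$ moments).** *The noise is adapted. For some $p>1$ and $a,b\ge0$, and all $n$ and $i$,*
$$\mathbb E[\varepsilon_{n+1}(i)\mid\mathcal F_n]=0,\qquad \mathbb E[|\varepsilon_{n+1}(i)|^p\mid\mathcal F_n]\le a+b\,N(|x_n-x^\star|^p)(i).$$

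For finite $I$, every sup-norm contraction satisfies Assumption 1, with $\mathcal P_i$ the set of all probability vectors. Our main example is a Markov decision process (MDP) with $A$ actions and discount $\rho$. There $I$ consists of pairs $(s,u)$, the matrix $N$ chooses the next action uniformly, and

$$Mf(i)=\sum_sP(s\mid i)\max_u f(s,u). \tag{2}$$

The maximum can seek out large noise values far away, while discounting and random transitions weaken their effect. Which force prevails depends on the instance.

**Question:** Given $M$ and $\rho$, or given an MDP, how many noise moments does almost sure convergence require?

**Contributions:** We answer this question, up to the boundary case, for two noise models.

- For additive noise ($b=0$) with arbitrary dependence across coordinates, the answer is a coverability exponent $p_{\rm cov}$ (Theorems 2.1 and 2.2). Above it, $\xi>1/p$ suffices for every $T$ and every schedule. Below it, the synchronous recursion with $T=\rho M$ can fail for every $\alpha$, $K$ and $\xi$.
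- For Q-learning with independent samples and nonzero transition probabilities bounded below, the answer is a Green function exponent $p_{\rm ind}$ (Theorems 2.3 and 2.4). Convergence holds for synchronous updates, and for every schedule once $K$ is large. The matching divergence holds for synchronous updates.

Both exponents depend on the transition probabilities, and not only on the transition graph or the number of actions.

The Q-learning theorem rests on two results. The first shows that, on the exponential scale, the best way to exploit independent heavy-tailed noise is to travel and then pursue one large value. The second compares the sampled MDP with the true one for all reward functions at once. This removes the dependence between the iterates and the sampled transitions.

**Related works:** The classical convergence theorems for Q-learning and asynchronous SA [14, 15] assume finitely many coordinates. Results in Banach spaces [7, 9] require the noise to have finite norm. Ayesta et al. [3] show that online Q-learning can fail on infinite state spaces because the controlled process becomes unstable. In our counterexamples, every pair is updated at every step.

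Overestimation caused by the maximum goes back to [13]. On trees, the comparison of a tail index with branching and discounting appears in Athreya's work on discounted branching random walks [2]. That problem is static and has no controlled random transitions.

Density-ratio conditions are standard sufficient conditions in approximate dynamic programming [10]. Coverability was introduced for exploration in [16], and our coefficient for $p=2$ is close to the one in [1]. We are not aware of an earlier instance-by-instance characterization of the moments needed for almost sure convergence.

## 2 Almost Sure Convergence Analysis

### 2.1 Main Results

An *occupancy measure* from $i$ with discount $\theta\in(0,1)$ is a measure
$$d=\sum_{t\ge0}\theta^t\delta_iP_1\cdots P_t,$$
where row $j$ of each $P_t$ belongs to $\mathcal P_j$. For $f\ge0$, let $G_\theta f(i)=\sup_d d(f)$, and write $G=G_\rho$. In an MDP, $Gf$ is the optimal Q-function for the reward $f$.

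The operators $M$ and $G_\theta$ are monotone, subadditive and positively homogeneous, and they commute with increasing limits. Dynamic programming and Jensen's inequality give, for $r\ge1$,

$$G_\theta f=f+\theta MG_\theta f,\qquad \theta^LM^Lf\le G_\theta f\le\sum_{l\ge0}\theta^lM^lf,\qquad (M^Lf)^r\le M^L(f^r). \tag{3}$$

Let $p'=p/(p-1)$. The *coverability coefficient* and its critical exponent are

$$C_p(i)=\inf_\nu\sup_d\|d/\nu\|_{L^{p'}(\nu)},\qquad p_{\rm cov}=\inf\{p>1: C_p(i)<\infty\text{ for all }i\}.$$

Here $\nu$ ranges over probability measures on $I$, and $d$ over occupancy measures from $i$ with discount $\rho$. By Hölder duality, $C_p(i)$ is the infimum of the constants $C$ for which some $\nu$ satisfies

$$Gf(i)\le C\|f\|_{L^p(\nu)}\qquad\text{for all }f\ge0. \tag{4}$$

In particular, $C_p(i)$ is nonincreasing in $p$.

**Theorem 2.1.** *Let Assumptions 1 and 2 hold, and let $\xi\in(1/p,1]$. Then $x_n(i)\to x^\star(i)$ a.s. for every $i$ in each of the following cases.*

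*(a) $b=0$ and $C_p(i)<\infty$ for all $i$, which holds if $p>p_{\rm cov}$. The schedule is arbitrary.*

*(b) $b\ge0$ and $C^*:=\sup_iC_p(i)<\infty$. The schedule is synchronous, or it is arbitrary and $K\ge K_0(\alpha,\xi,p,b,C^*)$.*

The exponent in part (a) is sharp for every $M$ and $\rho$.

**Theorem 2.2.** *Let $1<p<p_{\rm cov}$, $T=\rho M$ and $x_0=0$. There are a coordinate $i$ and noise satisfying Assumption 2 with $b=0$ such that, for all $\alpha,K,\xi$, the synchronous iterates satisfy $\limsup_nx_n(i)=\infty$ with probability at least $1/2$.*

The noise in Theorem 2.2 may be correlated across coordinates. In the usual model of Q-learning the samples are independent, and the answer changes.

**Assumption 3 (Q-learning).** *The MDP has countably many states and $A<\infty$ actions, and $P(s\mid i)\in\{0\}\cup[\delta,1]$ for some $\delta>0$. For each pair $i$, the reward and next-state samples $(R_k(i),S_k(i))_{k\ge1}$ are i.i.d., with $S_k(i)\sim P(\cdot\mid i)$. These sequences are independent across $i$.*

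Starting from a bounded deterministic $Q_0$, the $(k+1)$-th update of $i$ is
$$Q(i)\leftarrow(1-\alpha_k)Q(i)+\alpha_k\Big(R_{k+1}(i)+\rho\max_uQ(S_{k+1}(i),u)\Big).$$
With a suitable schedule, this includes learning along one trajectory that visits every pair infinitely often.

Let $\Gamma(i,j)=G\mathbf 1_{\{j\}}(i)$ be the *optimal Green function*: the largest expected discounted number of visits to $j$ from $i$. Define

$$g_q(i)=\Big(\sum_j\Gamma(i,j)^q\Big)^{1/q},\qquad p_{\rm ind}=\inf\{q>1: Gg_q(i)<\infty\text{ for all }i\}.$$

Note that $g_q\in[1,\infty]$ is nonincreasing in $q$. It measures the gain from pursuing the best single noise value when the tail index is $q$. The outer $G$ lets the controller travel before choosing that target.

**Theorem 2.3.** *Let Assumption 3 hold. Suppose that $\sup_i\mathbb E|R_1(i)|^p<\infty$ for some $p>p_{\rm ind}$, and that $\xi\in(1/p,1]$. Then synchronous Q-learning satisfies $Q_n(i)\to Q^\star(i)$ a.s. for every $i$. The same holds for every schedule if $K\ge K_0(\alpha,\xi,p,p_{\rm ind},\rho,\delta,A)$.*

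**Theorem 2.4.** *Let Assumption 3 hold, with rewards bounded below by a common constant. Suppose that $\mathbb P(R_1(j)>t)\ge ct^{-\kappa}$ for all $j$ and $t\ge1$, where $c>0$ and $1<\kappa<p_{\rm ind}$. Then there is a pair $i$ such that, for all $\alpha,K,\xi$, synchronous Q-learning satisfies $\limsup_nQ_n(i)=\infty$ a.s.*

**Corollary 2.1 (Critical tail index).** *Let Assumption 3 hold, and let the rewards have a common law on $[0,\infty)$ with $\mathbb P(R>t)\asymp t^{-\kappa}$ as $t\to\infty$, where $\kappa>1$. Synchronous Q-learning converges a.s. if $\kappa>\max\{p_{\rm ind},1/\xi\}$. It is a.s. unbounded at some fixed pair if $\kappa<\max\{p_{\rm ind},1/\xi\}$.*

*Proof.* Theorems 2.3 and 2.4 leave only the case $\kappa<1/\xi$. There $Q_{n+1}(i)\ge\alpha_nR_{n+1}(i)-\|Q_0\|_\infty$, which is a.s. unbounded by the second Borel–Cantelli lemma. ∎

**Example 2.1 (Queueing networks).** Suppose at most $V_L=e^{o(L)}$ coordinates are reachable in $L$ steps from any $i$, as in a network with finitely many queues and bounded jumps. Then $M^Lf(i)\le V_L^{1/p}\|f\|_{L^p(\nu_L)}$, with $\nu_L$ uniform on the reachable set. Mixing the $\nu_L$ gives
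$$C^*\le\sum_L\rho^LV_L^{1/p}<\infty\qquad\text{for every }p>1.$$
So the finite-dimensional condition $\xi>1/p$ still suffices for the synchronous recursion, even with multiplicative noise.

**Example 2.2 (A slippery tree).** States are binary words. Action $u\in\{0,1\}$ appends $u$ with probability $1-\beta$, and appends $1-u$ with probability $\beta\in(0,1/2]$. Here $g_q$ is constant, and it is finite exactly when $2(\rho(1-\beta))^q<1$. Hence
$$p_{\rm ind}=\max\Big\{1,\ \frac{\log2}{-\log(\rho(1-\beta))}\Big\}.$$

Put $\chi_p=2^{1/p}\big((1-\beta)^{p'}+\beta^{p'}\big)^{1/p'}$. Hölder's inequality at each level gives $C^*<\infty$ if $\rho\chi_p<1$. Conversely, take $\phi\ge0$ with
$$\phi(0)^p+\phi(1)^p=2,\qquad (1-\beta)\phi(0)+\beta\phi(1)=\chi_p.$$
Give the word $s_1\cdots s_L$ the reward $\prod_l\phi(s_l\oplus U_l)$, where the $U_l$ are independent fair bits. Each reward has $p$-th moment one, and playing $U_1,U_2,\dots$ earns $\sum_L(\rho\chi_p)^L$. Thus (4) fails when $\rho\chi_p\ge1$.

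For $\rho=0.99$ and $\beta=0.1$, we get $p_{\rm ind}\approx6.0$ and $p_{\rm cov}\approx37.2$. For $\beta=1/2$ the graph is the same, but both exponents equal $1$.

**Remark 2.1.** The outer $G$ in the definition of $p_{\rm ind}$ is needed. Consider a path on which, at position $m$, the controller may branch off. It then descends $m$ levels of a binary tree by fair coin tosses, descends $m$ more levels under full control, and is absorbed. Summing level by level shows that $g_2$ is finite everywhere. At the origin, however, $Gg_q\ge c(\rho^32^{1/q})^m$ for every $m$. Hence $p_{\rm ind}\ge\log2/(3\log(1/\rho))$, which is arbitrarily large as $\rho\to1$.

### 2.2 Proof of Theorem 2.1

**Scalar Maximal Inequality.** The following lemma is proved in Appendix A.

**Lemma 2.5.** *Let $p>1$, and let $\alpha_k\in(0,1]$ be deterministic with $\sum_k\alpha_k=\infty$ and $\Sigma=\sum_k\alpha_k^p<\infty$. Let $\zeta_{k+1}$ be real martingale differences with $\mathbb E[|\zeta_{k+1}|^p\mid\mathcal F_k]\le\sigma_k^p$, where $\sigma_k\ge0$ is adapted and $\sigma=\sup_k\sigma_k\in L^p$. Define the noise average by $w_0=0$ and $w_{k+1}=(1-\alpha_k)w_k+\alpha_k\zeta_{k+1}$. Then $w_k\to0$ a.s., and*
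$$\big\|\sup_k|w_k|\big\|_p\le\eta\|\sigma\|_p,$$
*where $\eta=\eta(p,\Sigma)$ is finite and tends to $0$ as $\Sigma\to0$.*

The update times of a coordinate are stopping times, so the lemma applies to each coordinate along its own updates.

For a random vector $f$, write $[f]_p=\sup_i\|f(i)\|_p$. Put $e_n=x_n-x^\star$. Since $M|x|\le AN|x|$, induction gives $[e_n]_p<\infty$ for each $n$. In particular, (1) is well defined.

**Pathwise Bound.** Let $w_0=0$ and $w_{n+1}(i)=(1-\alpha_{n,i})w_n(i)+\alpha_{n,i}\varepsilon_{n+1}(i)$. Put $W_n=|e_0|+\max_{k\le n}|w_k|$.

The difference $e_k(i)-w_k(i)$ is a convex combination of $e_0(i)$ and the numbers $(T(x_l)-x^\star)(i)$ with $l<k$. These are bounded in absolute value by $\rho M|e_l|(i)$. Induction on $k$, using $GW_n=W_n+\rho MGW_n$, gives

$$Z_n:=\max_{k\le n}|e_k|\le GW_n. \tag{5}$$

**Noise Bound.** Let $W=\sup_nW_n$. We claim that

$$[W]_p<\infty\quad\text{and}\quad w_n(i)\to0\text{ a.s. for every }i. \tag{6}$$

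In case (a), this is Lemma 2.5. In case (b), apply the lemma to the noise set to zero after time $n$, with $\sigma^p\le a+bN(Z_n^p)(i)$. By (4), $[Gf]_p\le C^*[f]_p$. Hence (5) gives
$$[Z_n]_p\le C^*\Big([e_0]_p+\eta a^{1/p}+\eta b^{1/p}[Z_n]_p\Big).$$
For large $K$ we have $C^*\eta b^{1/p}\le1/2$. We obtain the dimension-free bound
$$\sup_i\big\|\sup_n|e_n(i)|\big\|_p\le2C^*\big([e_0]_p+\eta a^{1/p}\big).$$
Lemma 2.5 now applies to the full noise sequence and yields (6).

In the synchronous case, restarting at time $m$ replaces $K$ by $K+m$. Our argument uses only $[e_0]_p<\infty$ about the starting point, so no restriction on $K$ is needed.

**Convergence.** For $c>0$, put $h_c=G(W-c)_+$. Fix $i$ and take $\nu$ as in (4). By (6), $W\in L^p(\nu)$ a.s. Thus, almost surely, $h_c(i)$ is finite and tends to $0$ as $c\to\infty$, for every $i$.

By (5), $v_n:=(|e_n|-h_c)_+\le c/(1-\rho)$. Let $\bar v=\sup_i\limsup_nv_n(i)$. Since $Mv_n\le\bar v+AN(v_n-\bar v)_+$, bounded convergence gives $\limsup_nMv_n\le\bar v$. Using $w_n\to0$ and $\sum_n\alpha_{n,i}=\infty$, we get
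$$\limsup_n|e_n|\le\rho\limsup_nM|e_n|\le\rho Mh_c+\rho\bar v\le h_c+\rho\bar v.$$
Hence $\bar v\le\rho\bar v$, so $\bar v=0$ and $\limsup_n|e_n|\le h_c$. Let $c\to\infty$. ∎

### 2.3 Proof of Theorem 2.3

For $f\ge0$, define the growth rate
$$\lambda_i(f)=\limsup_{L\to\infty}\big(M^Lf(i)\big)^{1/L}.$$
Under Assumption 3 each pair has finitely many successors, so $M^Lf$ is finite whenever $f$ is.

**One Big Jump.** The next lemma explains the formula for $p_{\rm ind}$.

**Lemma 2.6.** *Let $M$ be given by (2) for an MDP as in Assumption 3. Let $X(j)$, $j\in I$, be independent, finite and nonnegative.*

*(a) If $[X]_p<\infty$ with $p>p_{\rm ind}$, then a.s. $\lambda_i(X)\le\rho^{-p_{\rm ind}/p}$ for all $i$.*

*(b) If $\mathbb P(X(j)>t)\ge ct^{-\kappa}$ for all $j$ and $t\ge1$, with $c>0$ and $1<\kappa<p_{\rm ind}$, then there is an $i$ with $\lambda_i(X)>1/\rho$ a.s.*

*Proof of (a).* Fix $q\in(p_{\rm ind},p)$ and $\theta\in(0,\rho)$. Put $Y=X^{p/q}$, and rescale so that $[Y]_q\le1$. We show that

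$$\mathbb E\,G_\theta Y\le C\,Gg_q,\qquad C=C(\theta,\rho,A). \tag{7}$$

By (3), this gives $\lambda_i(Y)\le1/\theta$ and $\lambda_i(X)\le\theta^{-q/p}$ a.s. Letting $\theta\uparrow\rho$ and $q\downarrow p_{\rm ind}$ then proves (a).

By monotone convergence, we may assume that $Y$ is bounded and supported on a fixed finite set. Write $Z=G_\theta Y$ and $m=\mathbb EZ$. Fix a pair $k$ and put $g=g_q(k)<\infty$. Define
$$Y'(j)=Y(j)\mathbf 1\{\Gamma(k,j)Y(j)\le g\},\qquad Z'=G_\theta Y'(k).$$
Then $Z'\le Z(k)$, and subadditivity gives
$$\mathbb E[Z(k)-Z']\le\sum_j\mathbb E\big[\Gamma(k,j)Y(j);\,\Gamma(k,j)Y(j)>g\big]\le g^{1-q}\sum_j\Gamma(k,j)^q=g.$$

We have $Z'=d(Y')$ for some $d$ in the closure of the occupancy measures restricted to the finite support. Let $Z'_j$ be the value of $Z'$ when $Y'(j)$ is replaced by $0$. Then
$$0\le Z'-Z'_j\le d(j)Y'(j)\le g,$$
so $\sum_j(Z'-Z'_j)^2\le gZ'$. This is the self-bounding argument of [4, Chapter 3]. The Efron–Stein inequality $\operatorname{Var}Z'\le\sum_j\mathbb E(Z'-Z'_j)^2$ yields $\operatorname{Var}Z'\le g\,m(k)$. Thus, for every $\epsilon>0$,
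$$\mathbb E(Z-m)_+\le g_q+\sqrt{g_qm}\le\epsilon m+(1+1/\epsilon)g_q.$$

Bounding a maximum over actions by a sum gives $\mathbb E\,Mf\le A\,M(\mathbb Ef)$ for random $f\ge0$. Apply this to $f=(Z-m)_+$ in the equation $Z=Y+\theta MZ$. We obtain
$$m\le1+\theta(1+A\epsilon)Mm+A(1+1/\epsilon)Mg_q.$$
Choose $\epsilon$ with $\theta':=\theta(1+A\epsilon)<\rho$. Since $m$ is bounded, iteration gives
$$m\le\sum_{L\ge0}(\theta')^L\big(1+A(1+1/\epsilon)M^{L+1}g_q\big).$$
Finally, $M^{L+1}g_q\le\rho^{-L-1}Gg_q$ and $Gg_q\ge1$. This proves (7).

*Proof of (b).* Fix $q\in(\kappa,p_{\rm ind})$ and $i$ with $Gg_q(i)=\infty$. Put $Y=X^{\kappa/q}$, so that $\mathbb P(Y(j)>t)\ge ct^{-q}$ for $t\ge1$. Let
$$H(k)=\sup_j\Gamma(k,j)Y(j)\le GY(k).$$
For finite $t\ge\sup_j\Gamma(k,j)$, independence gives $\mathbb P(H(k)\le t)\le\exp(-c\,g_q(k)^q/t^q)$. Hence
$$\mathbb P\big(H(k)\ge g_q(k)\big)\ge c_1:=1-e^{-c},$$
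whether or not $g_q(k)$ is finite.

For any $B>0$, choose an occupancy measure $d$ from $i$ and a bounded $f$ with $0\le f\le g_q$ and $d(f)\ge B$. The variable $d(f\mathbf 1\{H\ge f\})$ lies in $[0,d(f)]$ and has mean at least $c_1d(f)$. It is therefore at least $c_1B/2$ with probability at least $c_1/2$. Letting $B\to\infty$ gives $\mathbb P(GH(i)=\infty)\ge c_1/2$.

By (3), $GH\le GGY\le\sum_L(L+1)\rho^LM^LY$. So the event $\{\lambda_i(Y)\ge1/\rho\}$ has positive probability. Changing finitely many $Y(j)$ changes $M^LY$ by an amount bounded in $L$, so this is a tail event and has probability one. By (3), $\lambda_i(X)\ge\rho^{-q/\kappa}>1/\rho$ a.s. ∎

**The Sampled MDP.** Define the empirical transition laws by
$$\hat P_0(\cdot\mid i)=P(\cdot\mid i),\qquad \hat P_{k+1}(\cdot\mid i)=(1-\alpha_k)\hat P_k(\cdot\mid i)+\alpha_k\delta_{S_{k+1}(i)}.$$
The differences $\hat P_k-P$ are noise averages, so $\hat P_k\to P$ a.s. by Lemma 2.5. Let
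$$\hat Mf(i)=\sup_k\sum_s\hat P_k(s\mid i)\max_uf(s,u)\ \ge\ Mf(i),$$
and define $\hat G_\theta$ from $\hat M$ as before. The next lemma is proved in Appendix B.

**Lemma 2.7.** *Let Assumption 3 hold and let $0<\theta<\theta'<1$. Suppose that $\Sigma=\sum_k\alpha_k^p$ is small enough in terms of $p,\theta,\theta',\delta,A$. Then a.s., for every $i$, there is a finite random $C_i$ with*
$$\hat G_\theta f(i)\le C_i\,G_{\theta'}f(i)\qquad\text{simultaneously for all }f\ge0.$$

**Stability.** Fix $\rho<\theta<\theta'<\rho^{p_{\rm ind}/p}$, and take $K$ large enough for Lemma 2.7. The mean rewards are bounded, so $Q^\star$ is bounded. The variables
$$\zeta_k(i)=R_k(i)+\rho\max_uQ^\star(S_k(i),u)-Q^\star(i)$$
are centered and have uniformly bounded $p$-th moments. Let $w_k(i)$ be their noise averages. Put $e_n=Q_n-Q^\star$ and $W=|e_0|+\sup_k|w_k|$.

The variables $\sup_k|w_k(i)|$ are independent across $i$. Lemmas 2.5 and 2.6(a) therefore give

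$$\lambda_i(W)\le\rho^{-p_{\rm ind}/p}\qquad\text{for all }i,\text{ a.s.} \tag{8}$$

By (3), $G_{\theta'}W$ is finite. By Lemma 2.7, so is $Z:=\hat G_\theta W$.

Let $c_{kl}=\alpha_l\prod_{l<t<k}(1-\alpha_t)$, and let $\tau_l$ be the time of the $(l+1)$-th update of $i$. At any time $n$ by which $i$ has had $k$ updates,

$$|e_n(i)|\le|e_0(i)|\prod_{l<k}(1-\alpha_l)+|w_k(i)|+\rho\sum_{l<k}c_{kl}\max_u|e_{\tau_l}(S_{l+1}(i),u)|. \tag{9}$$

Also $\sum_{l<k}c_{kl}\delta_{S_{l+1}(i)}\le\hat P_k(\cdot\mid i)$. Since $Z=W+\theta\hat MZ$, induction on $n$ gives $|e_n|\le Z$ under every schedule.

**Convergence.** Let $v=\limsup_n|e_n|\le Z$. Each pair has finitely many successors, $w_k\to0$, and $\hat P_k\to P$. Hence (9) gives $v\le\rho Mv$. Since $\theta MZ\le Z$,
$$v\le\rho^LM^LZ\le(\rho/\theta)^LZ\longrightarrow0.$$

**Removing the Condition on $K$.** For synchronous updates,
$$|e_{n+1}|\le|e_n|+|\zeta_{n+1}|+\delta^{-1}M|e_n|.$$
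The class of finite nonnegative vectors obeying the bound in (8) is closed under sums, positive multiples and $M$. It contains $|e_0|$, and by Lemma 2.6(a) it a.s. contains each $|\zeta_{n+1}|$. So it a.s. contains $|e_m|$ for every fixed $m$. Restart at a time $m$ for which $K+m$ is large enough. Then (8) still holds, and the argument above applies. ∎

# Appendix

## A Proof of Lemma 2.5

Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. We use three standard inequalities [5]. For martingale differences $y_k$ and nonnegative variables $z_k$, both $\mathcal F_{k+1}$-measurable,

$$\mathbb E\sup_n\Big|\sum_{k<n}y_k\Big|^r\le C_r\sum_k\mathbb E|y_k|^r\qquad(1<r\le2), \tag{10}$$

$$\mathbb E\sup_n\Big|\sum_{k<n}y_k\Big|^r\le C_r\,\mathbb E\Big(\sum_k\mathbb E_ky_k^2\Big)^{r/2}+C_r\sum_k\mathbb E|y_k|^r\qquad(r\ge2), \tag{11}$$

$$\mathbb E\Big(\sum_kz_k\Big)^r\le C_r\,\mathbb E\Big(\sum_k\mathbb E_kz_k\Big)^r+C_r\sum_k\mathbb Ez_k^r\qquad(r\ge1). \tag{12}$$

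Put $y_k=\alpha_k\zeta_{k+1}$, so that $w_n=\sum_{k<n}y_k\prod_{k<l<n}(1-\alpha_l)$. By Abel summation, a sum with nondecreasing weights in $[0,c]$ is at most $2c$ times the largest absolute unweighted partial sum. For $p\le2$, (10) therefore gives the maximal bound with $\eta=C\Sigma^{1/p}$.

Now let $p>2$ and $q=2p-2$. We may assume that $\sigma_k$ is nondecreasing, by passing to running maxima, and positive, by approximation. Following the idea of [11], we truncate at a state-dependent level. Let $y'_k$ be the conditionally centered version of $y_k\mathbf 1\{|y_k|\le\sigma_k\}$, and split $w=w'+w''$ accordingly.

**Large Part.** Let $z_k=|y_k|\mathbf 1\{|y_k|>\sigma_k\}$. Then $\mathbb E_kz_k\le\alpha_k^p\sigma_k$ and $\mathbb E_kz_k^p\le\alpha_k^p\sigma_k^p$. Since $\sup_n|w''_n|\le\sum_k(z_k+\mathbb E_kz_k)$, inequality (12) gives
$$\big\|\sup_n|w''_n|\big\|_p\le C(\Sigma+\Sigma^{1/p})\|\sigma\|_p.$$

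**Truncated Part.** Put $\tilde y_k=\sigma_k^{p/q-1}y'_k$. Then
$$\mathbb E_k\tilde y_k^2\le\alpha_k^2\sigma_k^{2p/q},\qquad \mathbb E_k|\tilde y_k|^q\le2^q\alpha_k^p\sigma_k^p.$$
Divide the indices into consecutive blocks $J$ with $1\le\sum_{k\in J}\alpha_k\le2$. Jensen's inequality gives $(\sum_J\alpha_k^2)^{p-1}\le2^{p-2}\sum_J\alpha_k^p$.

Let $D$ be the supremum, over all blocks, of the absolute partial sums of $\tilde y_k$ within a block. Applying (11) with $r=q$ to each block and summing gives $\mathbb ED^q\le C\Sigma\,\mathbb E\sigma^p$.

Each complete block damps earlier terms by a factor of at most $e^{-1}$. Abel summation within blocks thus gives $\sup_n|w'_n|\le C\sigma^{1-p/q}D$. By Hölder's inequality,
$$\big\|\sup_n|w'_n|\big\|_p\le C\Sigma^{1/q}\|\sigma\|_p.$$
This proves the maximal bound.

Finally, restart the recursion at time $m$. The contribution of $w_m$ vanishes because $\sum_k\alpha_k=\infty$. Hence $\|\limsup_n|w_n|\|_p\le\eta(p,\sum_{k\ge m}\alpha_k^p)\|\sigma\|_p$, which tends to $0$ as $m\to\infty$. ∎

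## B Comparison with the Sampled MDP (Lemma 2.7)

Choose $\epsilon>0$ with $\theta(1+\epsilon)^3=\theta'$, and an integer $r$ with $\theta^r/(1-\theta)\le\epsilon$.

**Bad Pairs.** Call $j$ *bad* if $\hat P_k(s\mid j)>(1+\epsilon)P(s\mid j)$ for some $k$ and $s$. These events are independent across $j$. By Lemma 2.5 and Markov's inequality, each has probability at most
$$\varphi=\delta^{-1}\big(\eta/(\epsilon\delta)\big)^p,$$
which tends to $0$ with $\Sigma$.

Draw an edge $j\to(s,u)$ whenever $P(s\mid j)>0$. Out-degrees are at most $D=A/\delta$. Let $\mathcal N(j)$ be the set of pairs $l$ such that each of $j,l$ is reachable from the other in at most $r$ steps. This relation is reflexive and symmetric, and $|\mathcal N(j)|\le m:=(r+1)D^r$. Call $j$ *spoiled* if $\mathcal N(j)$ contains a bad pair.

**Loop Erasure.** By monotone convergence, it suffices to treat bounded $f$. Then $V=\hat G_\theta f$ is bounded and solves $V=f+\theta\hat MV$.

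Choose $\pi(s)$ maximizing $V(s,\cdot)$, and $k(j)$ attaining the supremum in $\hat MV(j)$. The supremum is attained because $\hat P_k\to\hat P_0$. Define
$$\hat B(j,(s,u))=\theta\hat P_{k(j)}(s\mid j)\mathbf 1\{u=\pi(s)\},\qquad B(j,(s,u))=\theta'P(s\mid j)\mathbf 1\{u=\pi(s)\}.$$
Then $V=\sum_t\hat B^tf$ and $\sum_tB^tf\le G_{\theta'}f$.

Decomposing each walk at successive last visits gives the loop-erasure identity (see [8, Chapter 9])

$$\sum_tB^tf(i)=\sum_\omega f(\omega_L)\prod_{l<L}B(\omega_l,\omega_{l+1})\prod_{l\le L}\ell_l. \tag{13}$$

The sum is over self-avoiding paths $\omega=(\omega_0,\dots,\omega_L)$ from $i$, of any length. Here $\ell_l\ge1$ is the total $B$-weight of closed walks at $\omega_l$ that avoid $\omega_0,\dots,\omega_{l-1}$, including the trivial walk. The same identity holds for $\hat B$, with loop weights $\hat\ell_l\le1/(1-\theta)$. We compare the two sums term by term.

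Suppose $\omega_l$ is not spoiled. Closed walks at $\omega_l$ of length at most $r$ meet no bad pair, so $\hat B\le B$ along them. Longer closed walks have total $\hat B$-weight at most $\epsilon$. Hence $\hat\ell_l\le(1+\epsilon)\ell_l$. Also $\hat B(\omega_l,\cdot)\le(1+\epsilon)^{-2}B(\omega_l,\cdot)$. For $l<L$, this vertex therefore contributes a factor of at most $(1+\epsilon)^{-1}$ to the ratio of the terms.

Every other vertex contributes at most $\Lambda=1/(\delta(1-\theta))$. If $h$ of $\omega_0,\dots,\omega_{L-1}$ are spoiled, the ratio is at most $\Lambda^{h+1}(1+\epsilon)^{h-L}$. This is at most $\Lambda$ whenever
$$h\le c_0L,\qquad c_0=\frac{\log(1+\epsilon)}{\log(\Lambda(1+\epsilon))}.$$

**Counting Paths.** Each set $\mathcal N(j)$ meets $\mathcal N(l)$ for at most $m^2$ pairs $l$. Any $h$ distinct pairs thus include at least $h/m^2$ with disjoint neighborhoods, and these are spoiled independently.

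If $m\varphi\le1$, the probability that some self-avoiding path of length $L$ from $i$ has $h>c_0L$ is at most
$$(2D)^L(m\varphi)^{c_0L/m^2}.$$
For small $\Sigma$ this is summable in $L$. By Borel–Cantelli, no such path is longer than some finite random $L_i$, which does not depend on $f$. Take $C_i=\Lambda^{L_i+1}$. ∎

## C Tightness of $p_{\rm cov}$ and $p_{\rm ind}$ (Theorems 2.2 and 2.4)

Both proofs use the fact that the synchronous recursion transports its first noise vector with no loss on the exponential scale.

**Lemma C.1.** *Let $Y\ge0$ have $M^LY$ finite for all $L$. Suppose that $x_1\ge\alpha_0Y$ and*
$$x_{n+1}\ge(1-\alpha_n)x_n+\alpha_n\rho M_nx_n\qquad(n\ge1),$$
*in one of the following cases:*

*(i) $M_n=M$.*

*(ii) Assumption 3 holds, $M_nf(j)=\max_uf(S_{n+1}(j),u)$, and $Y$ is independent of $(S_k)_{k\ge2}$.*

*Then $\sup_nx_n(i)=\infty$ a.s. on the event $\{\rho\lambda_i(Y)>1\}$.*

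*Proof.* Fix $\epsilon\in(0,1)$ with $1/\epsilon$ an integer. Choose $1\le n_0<n_1<\cdots$ so that the step sizes in each block $[n_m,n_{m+1})$ sum to a number in $[\epsilon(1-\epsilon),\epsilon]$. Put $y_m=x_{n_m}$. Since $\alpha_n<1$ for $n\ge1$, we have $y_0\ge cY$ for a constant $c>0$.

In case (ii), call $(j,m)$ *good* if, for every $s$,
$$\sum_{n_m\le n<n_{m+1}}\alpha_n\mathbf 1\{S_{n+1}(j)=s\}\ge\epsilon(1-\epsilon)^2P(s\mid j).$$
The squared step sizes in the block sum to at most $\epsilon\alpha_{n_m}$, and $n_m\ge m$. By Hoeffding's inequality, $(j,m)$ fails to be good with probability at most $\delta^{-1}e^{-c'm^\xi}$, for a constant $c'>0$. In case (i), call every $(j,m)$ good.

Within block $m$ we have $x_n\ge(1-\epsilon)y_m$. Therefore

$$y_{m+1}(j)\ge(1-\epsilon)y_m(j)+\epsilon\rho(1-\epsilon)^4\,\mathbf 1\{(j,m)\text{ good}\}\,My_m(j). \tag{14}$$

Given $L$, let $m_0=\lceil\sqrt L\rceil$ and $J=L/\epsilon$. Then $y_{m_0}\ge c(1-\epsilon)^{m_0}Y$. Choose matrices $P_1,\dots,P_L$ with rows in the sets $\mathcal P_j$, depending only on $Y$, such that
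$$P_1\cdots P_LY(i)\ge\tfrac12M^LY(i).$$
Let $\mathbf E$ denote expectation over the chain $j_0=i,j_1,\dots,j_L$ with these transition matrices. Unroll (14) over $J$ blocks and keep the terms with exactly $L$ transitions:
$$y_{m_0+J}(i)\ge c(1-\epsilon)^{m_0+4L}\rho^L\epsilon^L(1-\epsilon)^{J-L}\sum_{\mathbf t}\mathbf E\Big[Y(j_L)\prod_{l<L}\mathbf 1\{(j_l,t_l)\text{ good}\}\Big].$$
The sum is over $m_0+J>t_0>\dots>t_{L-1}\ge m_0$.

Without the indicators, the sum equals $\binom JLP_1\cdots P_LY(i)$. Conditionally on $Y$, the expected fraction that the indicators remove is at most $L\delta^{-1}e^{-c'L^{\xi/2}}$. By Markov's inequality and Borel–Cantelli, this fraction is a.s. at most $1/2$ for all large $L$.

Since $L$ is the mode of the binomial law with parameters $(J,\epsilon)$, we have $\binom JL\epsilon^L(1-\epsilon)^{J-L}\ge1/(J+1)$. Hence, a.s. for all large $L$,
$$\sup_nx_n(i)\ge\frac{c(1-\epsilon)^{m_0+4L}}{4(J+1)}\,\rho^LM^LY(i).$$
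The right side is unbounded if $(1-\epsilon)^4\rho\lambda_i(Y)>1$. Let $\epsilon\to0$ along a sequence. ∎

**Proof of Theorem 2.4.** Adding a constant $c'$ to the rewards and $c'/(1-\rho)$ to $Q_0$ shifts every iterate by $c'/(1-\rho)$. We may therefore assume that the rewards and $Q_0$ are nonnegative. Take $Y=R_1$. Lemma 2.6(b) gives a pair $i$ with $\rho\lambda_i(Y)>1$ a.s., and Lemma C.1(ii) gives $\sup_nQ_n(i)=\infty$ a.s. Each iterate is finite, so the limit superior is infinite as well. ∎

For Theorem 2.2, we turn a failure of coverability into a noise distribution. The separation argument is the one used for Pietsch's domination theorem [6].

**Lemma C.2.** *Let $q>1$ and $0<C<C_q(i)$. There is a random vector $X\ge0$ with $[X]_q\le1$ and $GX(i)\ge C$ surely.*

*Proof.* For a finite set $F\ni i$, let $\mathcal H_F$ be the convex hull of
$$\{f^q: f\ge0\text{ is supported on }F,\ Gf(i)\ge C\}.$$
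If some $\mathcal H_F$ meets $(-\infty,1]^F$, the corresponding convex combination is the required law of $X$.

Otherwise, separate these two convex sets for each $F$. The separating functional is bounded above on $(-\infty,1]^F$, so it is nonnegative. After normalization it is a probability measure $\nu_F$ with $\nu_F(h)\ge1$ on $\mathcal H_F$. By homogeneity, $Gf(i)\le C\|f\|_{L^q(\nu_F)}$ for all $f\ge0$ supported on $F$.

Let $F\uparrow I$ and take a pointwise subsequential limit of $\nu_F$. It has mass at most one, so it is dominated by a probability measure $\nu$. The inequality holds with $\nu$ for all finitely supported $f\ge0$, and then for all $f\ge0$ by monotone convergence. This contradicts $C<C_q(i)$. ∎

**Proof of Theorem 2.2.** Choose $q\in(p,p_{\rm cov})$ and $i$ with $C_q(i)=\infty$. Take $X_m$ from Lemma C.2 with $C=4^m$, and put $X=\sum_{m\ge1}2^{-m}X_m$. Then $[X]_q\le1$ and $GX(i)=\infty$. Each $M^LX\le A^LN^LX$ is a.s. finite, so (3) gives $\lambda_i(X)\ge1/\rho$ a.s.

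Let $Y=X^{q/p}$. Then $[Y]_p\le1$, each $M^LY$ is a.s. finite, and
$$\rho\lambda_i(Y)\ge\rho^{1-q/p}>1\qquad\text{a.s.}$$
Take $\mathcal F_0$ trivial. Let $\varepsilon_1=\pm Y$ with one independent fair sign, and let $\varepsilon_n=0$ for $n\ge2$. Assumption 2 holds with $a=1$ and $b=0$. When the sign is positive, $x_1=\alpha_0Y$, and Lemma C.1(i) gives $\limsup_nx_n(i)=\infty$. ∎
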